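\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,bm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Err}{Error}
\DeclareMathOperator{\Regret}{Regret}
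\DeclareMathOperator{\Switches}{Switches}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Blackwell approachability and no-regret learning\\ are not equivalent under limited switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prediction from experts, switching is cheap: $S$ switches suffice for regret $\tilde O(\sqrt T+T/S)$ over $T$ iterations, and a unit switching cost leaves the $\sqrt T$ rate intact. We ask whether the same holds for Blackwell approachability, which is equivalent to no-regret learning when switching is unrestricted. Our main result is that it does not. For every $\eps>0$ there is a \emph{full-information} game, with constantly many actions and two objectives, in which an oblivious adversary forces error $\Omega(T/S^{1/2+\eps})$ under a budget of $S$ switches, and total cost $\Omega(T^{2/3-\eps})$ under a unit switching cost. Up to $\eps$, these are the exponents of the bandit problem, and mini-batching attains them.

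Next, we determine the price of switching in games with $n$ actions and $m\ge n$ outcomes. Up to a logarithmic factor, the worst-case rate under a unit switching cost is $\binom{n+m}{n}^{\Theta(1)}\sqrt T$ for large $T$, and the upper bound holds with high probability. The price is thus exponential in $n$, while for experts it is logarithmic. Finally, we show that regret minimization does not behave in this way. On every convex set in $\R^d$, the regret against all affine deviations and the total movement can both be kept to $d^{O(1)}\tilde O(\sqrt T)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regret minimization and Blackwell approachability \citep{Bla56} are the two standard frameworks for online learning with full information. The first compares a scalar loss to a benchmark. The second steers a vector of payoffs into a target set. It covers the experts problem, swap regret, calibration, global cost functions \citep{EKMM09} and learning under long-term constraints \citep{MTY09}.

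An approachability \emph{game} consists of $n$ actions, a compact set $\cU$ of \emph{outcomes}, and a closed convex \emph{target} $\cC\subseteq\R^d$. An outcome is a $d\times n$ matrix whose $i$th column, of Euclidean norm at most $1$, is the payoff of action $i$. In iteration $t\in\{1,\dots,T\}$ the algorithm picks an action $i_t$, and then sees the whole outcome $U_t\in\cU$ picked by an adversary. Its performance is measured by
\[
\Err_T:=T\cdot\dist\Big(\frac1T\sum_{t=1}^T U_te_{i_t},\ \cC\Big).
\]
Blackwell showed that expected error $O(\sqrt T)$ is achievable if either of the following equivalent conditions holds, and that the error is linear in $T$ otherwise.
\begin{itemize}
\item[(R)] For every $U\in\conv\cU$ there is a mixed action $p$ with $Up\in\cC$.
\item[(H)] For every $\theta\in\R^d$ there is a mixed action $p$ with $\langle\theta,Up\rangle\le h_\cC(\theta):=\sup_{c\in\cC}\langle\theta,c\rangle$ for all $U\in\cU$.
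\end{itemize}
We call such games \emph{approachable}.

As an example, suppose that every hour we run a server in one of $n$ configurations, and have promised to keep both its average latency and its average energy use below given levels. The outcome is that hour's workload, and the target is a quadrant in the plane. If the promise can be kept under every known distribution of workloads, then by Blackwell's theorem it can be kept, up to vanishing error, under every sequence of workloads.

\paragraph*{The price of switching.} Reconfiguring a server is expensive, and Blackwell's algorithm may do it every hour. Following \citet{AT18}, we consider two ways of limiting this. With a \emph{switching budget}, the algorithm may change its action at most $S$ times. With a unit \emph{switching cost}, it pays $\Err_T+\Switches_T$. Running Blackwell's algorithm on $S$ mini-batches gives expected error $O(T/\sqrt S)$ in the first setting, and hence cost $O(T^{2/3})$ in the second. For the experts problem one can do far better, namely $T/S$ and $\sqrt T$. For bandits one essentially cannot. The usual explanation of this difference is the feedback. This paper asks whether full information really is enough to make switching cheap.

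There is good reason to expect so. \citet{ABH11} proved that approachability and no-regret learning are equivalent: let a no-regret algorithm choose $\theta_t$, and answer with the mixed action given by (H). One would like to plug in a no-regret algorithm that rarely changes $\theta_t$. However, its losses would then depend on its own random choices, which voids its guarantee. We show that no other reduction can repair this.

\paragraph*{Remark about the adversary.} An adversary that sees the algorithm's actions forces linear regret with $o(T)$ switches already for two experts \citep{AT18}. Our adversary is therefore always \emph{oblivious}: it knows the algorithm, but fixes $U_1,\dots,U_T$ before the game starts.

\subsection{Previous work}

\paragraph*{Previous work on limited switching (summary in Table~\ref{tab}).} For experts, \citet{KV05}, \citet{GVW10} and \citet{DLN15} obtain $O(\sqrt{T\log n})$ regret and switches in expectation. The work closest to ours is that of \citet{AT18}. They obtain the same rate with high probability, and show that the optimal regret with $S$ switches is $\tilde\Theta(T\log n/S)$ until a phase transition at $S\approx\sqrt{T\log n}$. For bandits the rates are $\tilde\Theta(T\sqrt{n/S})$ and $\tilde\Theta(n^{1/3}T^{2/3})$ \citep{ADT12,DDKP14,AT18}, and \citet{Gan26} recently determined the logarithmic factor in the latter. \citet{CCCEFK26} classify all feedback graphs according to whether switching costs preserve the $\sqrt T$ rate. In all of these works, the exponent $2/3$ is caused by partial feedback.

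In online convex optimization, $\tilde O(\sqrt T+T/S)$ regret is achievable against oblivious adversaries, with polynomial dependence on the dimension \citep{SK21}. The $T/\sqrt S$ lower bound of \citet{CYLK20} uses an adaptive adversary.

\paragraph*{Previous work on approachability versus regret.} \citet{DMMSS24} ask whether approachability is more general than $\Phi$-regret minimization \citep{GGM08}, in which the algorithm competes with affine maps of its action set into itself. They exhibit games that are not equivalent to any $\Phi$-regret problem through a \emph{linear} reduction. No separation of exponents is possible in their setting, since all of these problems have rate $O(\sqrt T)$. Regret against all affine maps is called linear swap regret; see \citet{DFFPS25} and \citet{AFFLS26} for recent algorithms. On the simplex it is the swap regret of \citet{BM07}, whose algorithm is known to move its mixed action slowly by the Markov chain tree theorem \citep{CP20}. That argument is specific to stochastic matrices.

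\begin{table}[t]
\centering
\caption{Worst-case rates, up to logarithmic factors in $T$. Here $H=\binom{n+m}{n}$, and $S\le\sqrt T$ is large compared with the size of the problem. Results of this paper are in bold.}
\label{tab}
\vspace{2mm}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & Budget $S$ & Unit cost\\ \hline
Experts & $T\log n/S$ & $\sqrt{T\log n}$\\ \hline
Bandits & $T\sqrt{n/S}$ & $n^{1/3}T^{2/3}$\\ \hline
Approachability, upper bound & $T/\sqrt S$ & $T^{2/3}$\\ \hline
Approachability, $n(\eps)$ actions, lower bound & $\bm{T/S^{1/2+\eps}}$ & $\bm{T^{2/3-\eps}}$\\ \hline
Approachability, $n$ actions, $m\ge n$ outcomes & $\bm{H^{\Theta(1)}\,T/S}$ & $\bm{H^{\Theta(1)}\sqrt T}$\\ \hline
$\Phi$-regret in $\R^d$, limited movement, upper bound & $\bm{d^{O(1)}\,T/S}$ & $\bm{d^{O(1)}\sqrt T}$\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}

In Section~\ref{sec:lb} we show that full information does not make switching cheap. The exponents given by mini-batching cannot be improved for approachability, even with two objectives and a fixed finite action set (Theorem~\ref{thm:main}). The hard game has infinitely many outcomes. If the game may depend on the budget, logarithmically many actions and outcomes suffice.

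In Section~\ref{sec:finite} we identify the quantity that governs the price of switching in finite games. It is $\binom{n+m}{n}$, the number of potential bases of an $m\times n$ linear program, and both our upper and our lower bounds are polynomial in it (Theorem~\ref{thm:finite}). By comparison, Blackwell's bound for unrestricted switching does not depend on $n$ or $m$ at all.

In Section~\ref{sec:phi} we show that every $\Phi$-regret problem in $\R^d$ can be solved with $d^{O(1)}\tilde O(\sqrt T)$ regret and movement (Theorem~\ref{thm:phi}). For online shortest paths, the same holds for the number of switches, with high probability. Our lower bounds apply to movement as well as to switches. Approachability is therefore separated from all of $\Phi$-regret minimization by the exponent of $T$.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\Delta_n$ for the probability simplex in $\R^n$, $e_i$ for the basis vectors, and $\TV$ for total variation distance. The Euclidean norm is $|\cdot|$, the $\ell_1$ distance to a set is $\dist_1$, and $x_+$ is the entrywise positive part. For matrices, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $A_{JI}$ is the submatrix with rows $J$ and columns $I$. Logarithms are natural unless a base is given. An algorithm \emph{has expected budget $S$} if $\E[\Switches_T]\le S$ on every outcome sequence, and is an \emph{$S$-budget algorithm} if $\Switches_T\le S$ always. Budgets are integers.

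\section{Approachability: bandit rates under full information}\label{sec:lb}

This section proves our main lower bound.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,\frac12)$ there are $c_\eps>0$ and an approachable game with $n=n(\eps)$ actions and target $\cC=(-\infty,0]^2$ such that the following holds. Whenever $2\le S\le T/n$, every algorithm with expected budget $S$ has, on some outcome sequence,
\[
\E[\Err_T]\ \ge\ c_\eps\,\frac{T}{S^{1/2+\eps}}.
\]
If the game may depend on $S$, the same statement holds for a game with $n=O_\eps(\log S)$ actions and $O_\eps(\log S)$ outcomes.
\end{theorem}

\begin{corollary}\label{cor:cost}
In the first game of Theorem~\ref{thm:main}, every algorithm has $\E[\Err_T+\Switches_T]=\Omega(T^{2/3-\eps})$ on some outcome sequence.
\end{corollary}
\begin{proof}
Let $S=\lceil T^{2/3}\rceil$. Either the algorithm makes more than $S$ switches in expectation on some sequence, or Theorem~\ref{thm:main} applies.
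\end{proof}

One may read the first coordinate as a loss and the second as a constraint. By (R), the best feasible loss against any distribution of outcomes is then at most $0$, and so is the convexified benchmark of \citet{MTY09}. Thus the lower bound holds for their problem with a single long-term constraint.

\paragraph*{Proof sketch.} For a game with target $(-\infty,0]^2$, and for $s\in[0,1]$, put
\[
f(s,p):=\max_{U\in\cU}\ (1-s,\,s)\,Up .
\]
Condition (H) says exactly that $\min_pf(s,p)\le0$ for all $s$. We build a game in which a mixed action with $f(s,p)\le 0$ has to spell out the first $K$ digits of $s$ in base $B$, followed by one more bit. This bit flips at many values of $s$, which we call teeth. Getting it wrong at distance $\Delta$ from a tooth costs about $\lambda^K\Delta$. The essential point is that $\lambda$ is an absolute constant, while $B$ is as large as we please. The adversary lets $s$ perform a random walk, and the algorithm must either move or pay each time the walk crosses a tooth.

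Small parametric linear programs with exponentially many breakpoints are classical \citep{Mur80}. We need more than that: the breakpoints must multiply much faster than their strength decays.

\subsection{Comparing digits with a constant margin}

Fix a base $B\ge128$ divisible by $4$. The \emph{digits} are $0,\dots,B-1$. Let $D=B+2$, and index the coordinates of $\R^D$ by the digits and two extra symbols $+$ and $-$. Put $\zeta=\frac12(e_+-e_-)$, and let $\cL$ be the set of row vectors $\ell$ with $\|\ell\|_\infty\le2$ and $\ell\zeta=1$. Finally, let $\mu=1/40$ and $\lambda=\mu^2$.

The maps in the next lemma contract one direction by $\mu^2$ and the others by $\mu$. They are modelled on the similarities of the Heisenberg group, in which vertically monotone curves can be very rough \citep{Koz15}.

\begin{lemma}\label{lem:gadget}
There are column-stochastic $D\times D$ matrices $L_0,\dots,L_{B-1}$ with the following property. For every digit $b$ and every $\ell'\in\cL$ there is $\ell\in\cL$ such that $\ell L_b=\lambda\ell'$ and, for every digit $a\ne b$, all entries of $\sign(b-a)\,\ell L_a$ are at least $\frac14$.
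\end{lemma}
\begin{proof}
Let $\sigma_b$ be the row vector with $\sigma_be_a=\sign(b-a)$ for digits $a$, and $\sigma_be_\pm=\pm1$. Let $z_a=\frac12e_a+\frac14(e_++e_-)$. Then $\sigma_b\zeta=1$ and $\sigma_bz_a=\frac12\sign(b-a)$. Define
\[
L_a:=(1-\mu)\,z_a\one^\top+\mu I-\mu(1-\mu)\,\zeta\sigma_a .
\]
The columns sum to $1$ because $\one^\top\zeta=0$. The last term affects only rows $+$ and $-$, where it is outweighed by the first. So $L_a$ is column-stochastic. Given $b$ and $\ell'$, take
\[
\ell:=(1-\mu)\sigma_b+\mu\ell'-\mu(1-\mu)(\ell'z_b)\one^\top .
\]
Then $\ell\zeta=1$ and $\|\ell-\sigma_b\|_\infty\le5\mu$, so $\ell\in\cL$. For every digit $a$,
\[
\ell L_a=(1-\mu)(\ell z_a)\one^\top+\mu\ell-\mu(1-\mu)\sigma_a .
\]
For $a=b$ we have $\ell z_b=\mu^2\ell'z_b$, and the right side simplifies to $\mu^2\ell'$. For $a\ne b$ we have $\sign(b-a)\,\ell z_a\ge\frac12-5\mu$. Hence each entry of $\sign(b-a)\,\ell L_a$ is at least $(1-\mu)(\frac12-5\mu)-3\mu>\frac14$.
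\end{proof}

Write vectors in $\R^{2D}$ as $w=(w^0,w^1)$. For $x\in[0,1]$ and $v\in\Delta_D$, let
\[
[x,v]:=((1-x)v,\ xv)\in\Delta_{2D}.
\]
This expression is affine in $x$ and linear in $v$, and the vertices of $\Delta_{2D}$ are the points $[0,e_i]$ and $[1,e_i]$. Hence for each digit $a$ there is a unique column-stochastic matrix $\Lambda_a$ with
\[
\Lambda_a[x,v]=[\iota_a(x),\,L_av],\qquad\text{where }\iota_a(x):=\frac{a+x}{B}.
\]
For a word $\omega=a_1\cdots a_r$ of length $|\omega|=r$, put $\Lambda_\omega=\Lambda_{a_1}\cdots\Lambda_{a_r}$ and $\iota_\omega=\iota_{a_1}\circ\dots\circ\iota_{a_r}$. For $x\in[0,1]$ and $\ell\in\cL$, define the linear functional
\[
\phi_{x,\ell}(w):=\ell\big(xw^0-(1-x)w^1\big),\qquad\text{so that}\qquad \phi_{x,\ell}([y,v])=(x-y)\,\ell v .
\]
Its coefficients are at most $2$ in absolute value.

Call a word \emph{good} if all its digits lie in $[B/4,\,3B/4)$. If $\omega$ is good and nonempty, then $\iota_\omega$ maps $[0,1]$ into $[\frac14,\frac34]$. A \emph{code} is a prefix-free set $\cW$ of nonempty words such that $\bigcup_{\omega\in\cW}\iota_\omega([0,1])$ is dense in $[0,1]$. To a code we associate the compact convex set
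\[
\cT:=\overline{\conv}\,\big\{(\Lambda_\omega w',\,w'):\ \omega\in\cW,\ w'\in\Delta_{2D}\big\}\subset\R^{4D}.
\]

\begin{lemma}\label{lem:cert}
Let $\omega\in\cW$ be good, let $x'\in[\frac14,\frac34]$ and $\ell'\in\cL$, and put $x=\iota_\omega(x')$. Then there is $\ell\in\cL$ such that
\[
\phi_{x,\ell}(w)\ \ge\ (\lambda/B)^{|\omega|}\,\phi_{x',\ell'}(w')\qquad\text{for all }(w,w')\in\cT .
\]
\end{lemma}
\begin{proof}
Write $\omega=b_1\cdots b_r$, and set $x_r=x'$ and $\ell_r=\ell'$. For $j=r,\dots,1$, let $x_{j-1}=\iota_{b_j}(x_j)$, and obtain $\ell_{j-1}$ from $b_j$ and $\ell_j$ by Lemma~\ref{lem:gadget}. Put $\phi_j=\phi_{x_j,\ell_j}$ and $\ell=\ell_0$. For every digit $a$,
\[
\phi_{j-1}(\Lambda_a[y,v])=\frac1B\,(b_j-a+x_j-y)\,\ell_{j-1}L_av .
\]
For $a=b_j$ this gives $\phi_{j-1}\circ\Lambda_{b_j}=(\lambda/B)\phi_j$. For $a\ne b_j$, the factor in parentheses has the sign of $b_j-a$ and absolute value at least $\frac14$, because $x_j\in[\frac14,\frac34]$. So in this case $\phi_{j-1}\circ\Lambda_a\ge\frac1{16B}$ on $\Delta_{2D}$.

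It suffices to check the claim on a generator $(\Lambda_{\omega'}w',w')$ of $\cT$. If $\omega'=\omega$, it holds with equality. Otherwise, as $\cW$ is prefix-free, the two words first differ at some position $j\le r$. Then
\[
\phi_0(\Lambda_{\omega'}w')\ge(\lambda/B)^{j-1}\frac1{16B}\ge2(\lambda/B)^r\ge(\lambda/B)^r\phi_r(w').\qedhere
\]
\end{proof}

\subsection{Construction of the game}\label{sec:game}

Fix a code $\cW$ and an integer $k\ge1$. The game $\Gamma(\cW,k)$ has $n=2D(k+1)$ actions and target $(-\infty,0]^2$. Split a mixed action into blocks of length $2D$ by writing $(k+1)p=(w_0,\dots,w_k)$. Let
\[
\cE:=\conv\big\{[0,e_+],\ [\tfrac12,e_+],\ [\tfrac12,e_-],\ [1,e_-]\big\},
\]
and define
\[
F(s,p):=\max\Big\{\,\|sw_0^0-(1-s)w_0^1\|_1,\ \ \max_{j\in[k]}\dist_1\big((w_{j-1},w_j),\cT\big),\ \ \dist_1(w_k,\cE)\Big\}.
\]
For a compact convex set $X$ we have $\dist_1(w,X)=\max_{\|\xi\|_\infty\le1}\{\langle\xi,w\rangle-h_X(\xi)\}$. The first term of $F$ is likewise a maximum over $2^D$ sign vectors. Thus $F$ is the maximum of a compact family of functions $g(s,p)$ that are affine in each argument and bounded in absolute value by $k+3\le4k$. Each such $g$ gives one outcome, whose $i$th column is $(g(0,e_i),g(1,e_i))^\top/(6k)$. We also include the zero outcome. All columns have norm at most $1$, and
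\[
f(s,p)=F(s,p)/(6k)\ge0 .
\]

\paragraph*{Number of outcomes.} If $\cW$ is finite, then $\cT$ is a polytope with at most $2D|\cW|$ vertices. The formula for $\dist_1(\cdot,\cT)$ then needs only the vertices of the polyhedron $\{(\xi,h):\|\xi\|_\infty\le1,\ h\ge h_\cT(\xi)\}$. There are at most $(8D+2D|\cW|)^{4D+1}$ of these. The same reasoning applies to $\cE$. Keeping only these outcomes does not change $f$, and leaves a game with
\begin{equation}\label{eq:count}
\text{at most }k\,|\cW|^{C_B}\text{ outcomes,}
\end{equation}
where $C_B$ depends only on $B$.

\begin{lemma}
The game $\Gamma(\cW,k)$ is approachable.
\end{lemma}
\begin{proof}
The points $s=\iota_{\omega_1\cdots\omega_k}(x)$, with $\omega_j\in\cW$ and $x\in[0,1]$, are dense in $[0,1]$. For such a point, take $w_k=[x,e_+]$ if $x\le\frac12$ and $w_k=[x,e_-]$ otherwise, and put $w_{j-1}=\Lambda_{\omega_j}w_j$. Then $w_0=[s,v]$ for some $v$, so $F(s,p)=0$. By continuity $\min_pf(s,p)=0$ for all $s$, which is (H).
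\end{proof}

A \emph{tooth of depth $K$} is a point $\iota_{\omega_1\cdots\omega_k}(\frac12)$, where $\omega_1,\dots,\omega_k\in\cW$ are good words of total length $K$. Let $\beta(p)$ be the sum of the two coordinates of $w_k$ indexed by the symbol $-$. This is the bit mentioned in the proof sketch. It satisfies
\begin{equation}\label{eq:beta}
|\beta(p)-\beta(p')|\le(k+1)\TV(p,p').
\end{equation}

\begin{lemma}\label{lem:teeth}
Let $s^*$ be a tooth of depth $K$, let $0<\Delta\le B^{-K}/4$, and put $\gamma=\lambda^K/(18k)$. Then for all $p\in\Delta_n$,
\[
f(s^*+\Delta,p)\ge\gamma\Delta\,(1-\beta(p))\qquad\text{and}\qquad f(s^*-\Delta,p)\ge\gamma\Delta\,\beta(p).
\]
\end{lemma}
\begin{proof}
Let $h=B^K\Delta\le\frac14$, and abbreviate $F=F(s^*+\Delta,p)$. Let $\phi_k=\phi_{x,\ell}$ with $x=\frac12+h$ and $\ell=2e_+^\top\in\cL$. Regard $\beta$ as a linear functional of $w_k$. Checking the four generators shows that $\phi_k+2h\beta\ge2h$ on $\cE$. The coefficients of this functional are at most $2$ in absolute value, so
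\[
\phi_k(w_k)\ge2h(1-\beta(p))-2F .
\]
Now apply Lemma~\ref{lem:cert} to $\omega_k,\dots,\omega_1$ in turn. This yields functionals $\phi_{k-1},\dots,\phi_0$. Put $\rho_j=(\lambda/B)^{|\omega_j|}\le\frac12$. Since $(w_{j-1},w_j)$ is within $\ell_1$ distance $F$ of $\cT$,
\[
\phi_{j-1}(w_{j-1})\ge\rho_j\,\phi_j(w_j)-2F .
\]
Finally, $\phi_0=\phi_{s^*+\Delta,\ell_0}$ for some $\ell_0\in\cL$, so $\phi_0(w_0)\le2F$. Chaining these inequalities gives
\[
2\lambda^K\Delta\,(1-\beta(p))=\rho_1\cdots\rho_k\cdot2h(1-\beta(p))\le2F+2F(1+\rho_1+\rho_1\rho_2+\cdots)\le6F .
\]
This is the first claim. For the second, start instead from $x=\frac12-h$ and $\ell=-2e_-^\top\in\cL$. Then $\phi_k-2h\beta\ge0$ on $\cE$, and the rest of the argument is unchanged.
\end{proof}

\subsection{The random walk adversary}

\begin{proposition}\label{prop:walk}
There is an absolute constant $c>0$ such that the following holds. Suppose that $\Gamma(\cW,k)$ has at least $G\ge1$ teeth of depth $K$, and let $1\le S\le T/n$. Then every algorithm with expected budget $S$ has, on some outcome sequence,
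\[
\E[\Err_T]\ \ge\ c\,\frac{\lambda^K}{k^2}\,T\,\min\Big\{\frac GS,\ B^{-K}\Big\}.
\]
\end{proposition}
\begin{proof}
Put $J=128(k+1)S$ and $T_0=\lfloor T/(2J)\rfloor$. Since $2J\le nS\le T$, we have $JT_0\ge T/4$. Let $N$ be the least number of the form $oB^K$, with $o\ge3$ odd, such that $GN\ge8J$. Then
\begin{equation}\label{eq:N}
N\le8J/G+3B^K .
\end{equation}

\textbf{Step 1: the walk crosses many teeth.} Let $X$ be a simple random walk on $\{0,\dots,N\}$, started at $N/2$ and stopped at the endpoints, and let $X_\infty$ be its final position. Fix $G$ teeth. For each of them, $z=Ns^*$ is a half-integer in $[N/4,3N/4]$, and we \emph{mark} the edge with midpoint $z$. Marked edges have no endpoints in common.

A step of the walk changes $|X-z|$ by a mean-zero term, plus $1$ if it crosses the edge. Hence a walk started at $x$ crosses this edge $\E|X_\infty-z|-|x-z|$ times in expectation. This quantity is at most $\E|X_\infty-x|\le N/2$ for every $x$, and at least $N/4$ for $x=N/2$. Let $Z$ be the total number of crossings of marked edges. Then $\E Z\ge GN/4\ge 2J$, and the Markov property gives
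\[
\E Z^2\le(1+GN)\,\E Z\le8(\E Z)^2 .
\]
By the Paley--Zygmund inequality, $\Prob(Z\ge J)\ge\frac1{32}$.

Call a step an \emph{attempt} if it starts at an endpoint of a marked edge. Every crossing is an attempt, and each attempt is a crossing with conditional probability $\frac12$. So the expected number of crossings among the first $J$ attempts is at least $J/64$.

\textbf{Step 2: the outcomes.} Allot $2T_0$ consecutive iterations to each of the first $J$ attempts, in order. Set $s_t=X/N$, where $X$ is the position before the attempt during the first $T_0$ of these iterations, and the position after it during the last $T_0$. Let $p_t$ be the law of $i_t$ when the algorithm is run on the fixed sequence $U_1,\dots,U_{t-1}$. Choose $U_t$, by a fixed rule, to attain the maximum in $f(s_t,p_t)$. In iterations that are not allotted, let $U_t=0$. The resulting sequence depends only on the walk and not on the algorithm's coins, so this adversary is oblivious.

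Let $s_\infty=X_\infty/N$. The vector $(1-s_\infty,s_\infty)$ has norm at most $1$, and its inner product with any point of $\cC$ is nonpositive. Averaging first over the algorithm's coins gives
\[
\E[\Err_T]\ \ge\ \E\sum_{t}(1-s_\infty,\,s_\infty)\,U_tp_t\ =\ \E\sum_{t\text{ allotted}}f(s_t,p_t).
\]
The equality is optional stopping: $U_t$ and $p_t$ are determined by the walk up to a stopping time at which its position is $Ns_t$.

\textbf{Step 3: move or pay.} Let $\Delta=1/(2N)\le B^{-K}/4$. Consider an attempt that is a crossing, and let $V$ be the sum of $\TV(p_t,p_{t+1})$ over consecutive pairs of its iterations. For $t$ in its first half, $\{s_t,s_{t+T_0}\}=\{s^*\pm\Delta\}$ for some tooth $s^*$. Lemma~\ref{lem:teeth} and \eqref{eq:beta} give
\[
f(s_t,p_t)+f(s_{t+T_0},p_{t+T_0})\ge\gamma\Delta\,\big(1-(k+1)V\big).
\]
All other terms are nonnegative. On every outcome sequence,
\[
\sum_t\TV(p_t,p_{t+1})\le\sum_t\Prob(i_t\ne i_{t+1})\le S .
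\]
Therefore
\[
\E[\Err_T]\ \ge\ T_0\gamma\Delta\Big(\frac J{64}-(k+1)S\Big)=\frac{JT_0\gamma\Delta}{128}\ \ge\ \frac{\gamma T}{1024N}.
\]
Substitute \eqref{eq:N}, and fix a realization of the walk on which the expected error is at least its average.
\end{proof}

\begin{remark}\label{rem:movement}
The proof uses only the mixed actions $p_t$. It therefore applies equally to an algorithm that plays $p_t\in\Delta_n$ directly, receives $U_tp_t$, and is subject to the movement constraint $\sum_t\TV(p_t,p_{t+1})\le S$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first game, choose an integer $q$ and then $B$ so large that
\[
\lambda^{q+1}(B/2)^q\ge B^{(q+1)(1-2\eps)} .
\]
Take $k=1$. Let $\cW$ consist of all words formed by $j\ge0$ copies of the digit $B/2$, then one different digit, then $qj$ arbitrary digits. This set is prefix-free, and its intervals cover all of $[0,1]$ except one point, so it is a code. For each $j$ there are at least $G=(B/2)^{qj}$ teeth of depth $K=(q+1)j+1$.

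Given $S$, take the largest $j$ with $B^{2(q+1)j}\le S$. Then $B^{-K}\ge G/(BS)$, and Proposition~\ref{prop:walk} gives expected error at least
\[
\frac{c\lambda}{B}\,B^{(q+1)j(1-2\eps)}\,\frac TS\ \ge\ c_\eps\,S^{1/2-\eps}\,\frac TS .
\]

For the second game, choose $B$ with $B^{2\eps}\ge8/\lambda$. Let $\cW$ be the set of single digits, and let $k=K=\lceil\frac12\log_BS\rceil$. By \eqref{eq:count}, the game has $O_\eps(\log S)$ actions and outcomes. It has $G=(B/2)^k\ge2^{-k}\sqrt S$ teeth, and $B^{-k}\ge1/(B\sqrt S)$. As $k^2\le4^k$, Proposition~\ref{prop:walk} gives expected error at least $(c/B)(\lambda/8)^k\,T/\sqrt S$. This is at least $c_\eps T/S^{1/2+\eps}$, after decreasing $c_\eps$ if necessary.
\end{proof}

\section{Finite games: the price of switching is exponential}\label{sec:finite}

We now determine how the rate depends on the size of the game. The payoff dimension $d$ is arbitrary in the upper bounds, and equals $2$ in the lower bound.

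\begin{theorem}\label{thm:finite}
There are absolute constants $n_0,c_1,c_2>0$ such that the following holds. Let $m\ge n\ge n_0$ and $H=\binom{n+m}{n}$, and consider approachable games with at most $n$ actions and at most $m$ outcomes.
\begin{itemize}
\item \emph{High probability upper bound:} For every such game, every $2\le S\le T$ and every $\delta\in(0,\frac12]$, some $S$-budget algorithm satisfies, with probability at least $1-\delta$,
\[
\Err_T\le H^{c_2}\Big(\frac TS\log\frac S\delta+\sqrt{T\log\frac S\delta}\,\Big).
\]
\item \emph{Expectation upper bound:} The same bound holds for $\E[\Err_T]$, with $\log S$ in place of $\log\frac S\delta$.
\item \emph{Expectation lower bound:} There is such a game in which, whenever $H^{c_2}\le S\le T/n$, every algorithm with expected budget $S$ has $\E[\Err_T]\ge H^{c_1}\,T/S$ on some outcome sequence.
\end{itemize}
\end{theorem}

Take $S\approx\sqrt{T\log T}$ in the upper bound and $S\approx H^{c_1/2}\sqrt T$ in the lower bound. This shows that, for large $T$, the worst-case rate under a unit switching cost lies between $H^{\Omega(1)}\sqrt T$ and $H^{O(1)}\sqrt{T\log T}$. For $m=n$ the factor is $2^{\Theta(n)}$.

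\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:finite}]
Fix $B=2^{15}$, so that $\lambda B/2>8$, and let $C=\max\{4D,B^{C_B}\}$. Take $k=\lfloor n/C\rfloor$ and $r=\lfloor\log_C(m/k)\rfloor$. Both are at least $1$ if $n_0\ge C$. Let $\cW$ be the set of all words of length $r$. By \eqref{eq:count}, $\Gamma(\cW,k)$ has at most $n$ actions and at most $m$ outcomes. It has $(B/2)^K$ teeth of depth
\[
K=kr=\Theta\big(n\log(2m/n)\big)=\Theta(\log H).
\]
For $S\ge B^{2K}$, Proposition~\ref{prop:walk} gives expected error at least $c\,8^Kk^{-2}\,T/S\ge c\,2^K\,T/S$. This is at least $H^{c_1}T/S$ once $n_0$ is large enough.
\end{proof}

The rest of the section proves the upper bounds. Subsection~\ref{sec:framework} describes a framework that turns a potential function into a slowly moving algorithm. Subsection~\ref{sec:potential} constructs the potential. Subsection~\ref{sec:round} converts slow movement into few switches.

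\subsection{Framework for converting potentials into slowly moving algorithms}\label{sec:framework}

Let $\cZ$ and $\cA$ be compact convex sets in Euclidean spaces. In iteration $t$ the algorithm holds a state $z_t\in\cZ$ and learns an affine function $g_t(z_t,\cdot)$ on $\cA$. It may then move to any point of a compact convex set $\cN(z_t)\subseteq\cZ$. It wants $\max_A\sum_tg_t(z_t,A)$ to be small. Suppose that $\Psi:\cZ\times\cA\to\R$ is continuous and has the following properties.
\begin{enumerate}
\item[(i)] $\Psi(z,A)$ is convex in $z$ and concave in $A$.
\item[(ii)] For all $t,z,A$ there is $z'\in\cN(z)$ with $g_t(z,A)+\Psi(z',A)\le\Psi(z,A)+\alpha$.
\end{enumerate}
Property (ii) concerns a single known $A$. Property (i) lets us serve all $A$ at once.

\begin{lemma}\label{lem:framework}
Under (i) and (ii), and from any $z_1$, the rule
\[
z_{t+1}\in\argmin_{z\in\cN(z_t)}\ \max_{A\in\cA}\Big\{\sum_{s\le t}g_s(z_s,A)+\Psi(z,A)\Big\}
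\]
guarantees $\max_A\sum_{t\le T}g_t(z_t,A)\le\max\Psi-\min\Psi+\alpha T$.
\end{lemma}
\begin{proof}
Let $W_t=\max_A\{\sum_{s\le t}g_s(z_s,A)+\Psi(z_{t+1},A)\}$. By (i) and the minimax theorem, the minimum and the maximum in the rule can be exchanged. Then (ii) gives $W_t\le W_{t-1}+\alpha$. Since $W_0\le\max\Psi$, the claim follows.
\end{proof}

The difficult property is concavity in $A$. We obtain it by subtracting a spectral function, a relative of the matrix hyperbolic entropy of \citet{GHS20}. For a matrix $M$ with singular values $\sigma_i$, and a matrix $E$ of the same shape, define
\[
\psi(M):=\sum_i\int_0^{\sigma_i}\arctan x\,dx,\qquad \|E\|_M:=\|P^{-1}EQ^{-1}\|_F,
\]
where
\begin{equation}\label{eq:PQ}
P=(I+MM^\top)^{1/4}\qquad\text{and}\qquad Q=(I+M^\top M)^{1/4}.
\end{equation}
Note that $0\le\psi(M)\le\frac\pi2\sum_i\sigma_i$, that $P,Q\succeq I$, and that $QM^\top=M^\top P$.

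\begin{lemma}\label{lem:spectral}
The function $\psi$ is smooth, and $\frac{d^2}{ds^2}\psi(M+sE)\big|_{s=0}\ge\|E\|_M^2$.
\end{lemma}
\begin{proof}
Let $\hat M=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, and define $\hat E$ likewise. Then $\psi(M)=\frac12\operatorname{tr}\chi(\hat M)$, where $\chi(x)=\int_0^x\arctan$ is even and real analytic. Work in an eigenbasis of $\hat M$, and write its eigenvalues as $\tan\theta_a$ with $|\theta_a|<\pi/2$. By the Daleckii--Krein formula \citep[Chapter V]{Bha97}, the second derivative equals $\frac12\sum_{a,b}\kappa_{ab}\hat E_{ab}^2$, where $\kappa_{ab}$ is the divided difference of $\chi'$:
\[
\kappa_{ab}=\frac{\theta_a-\theta_b}{\tan\theta_a-\tan\theta_b}=\frac{\theta_a-\theta_b}{\sin(\theta_a-\theta_b)}\cos\theta_a\cos\theta_b\ \ge\ \cos\theta_a\cos\theta_b .
\]
(For equal eigenvalues, take the limit.) So the second derivative is at least
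\[
\tfrac12\big\|(I+\hat M^2)^{-1/4}\hat E(I+\hat M^2)^{-1/4}\big\|_F^2=\|E\|_M^2 .\qedhere
\]
\end{proof}

We will combine this lemma with a standard \emph{touching test}. A continuous function on an interval is concave if, at each interior point, it is locally touched from above by a $C^2$ function whose second derivative at that point is nonpositive. Indeed, if it were not concave, subtracting a suitable affine function and a small positive multiple of $s^2$ would produce an interior local minimum. Any function touching from above at that point would have positive second derivative.

\subsection{A potential for finite games}\label{sec:potential}

Fix an approachable game. For ease of notation, suppose that it has exactly $n$ actions and exactly $m$ outcomes $U^1,\dots,U^m$; the bounds below only improve if it has fewer. By (R), we may intersect $\cC$ with the unit ball. This keeps the game approachable and can only increase the error, which is now at most $2T$. Let $\cA$ be the compact convex set of $m\times n$ matrices with entries
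\[
A_{ji}=\langle\theta,U^je_i\rangle-b,\qquad\text{where }|\theta|\le1\text{ and }h_\cC(\theta)\le b\le1 .
\]
The entries lie in $[-2,2]$. If the outcomes are $U^{j_1},\dots,U^{j_T}$, then
\begin{equation}\label{eq:dual}
T\cdot\dist\Big(\frac1T\sum_tU^{j_t}p_t,\ \cC\Big)=\max_{A\in\cA}\sum_t(Ap_t)_{j_t}.
\end{equation}
For $\tau>0$ and $p\in\Delta_n$, define
\[
V_\tau(p,A):=\min_{q\in\Delta_n}\Big\{|q-p|^2+\tau^{-2}\,|(Aq)_+|^2\Big\}.
\]
This function is continuous, and convex in $p$. By (H), each $A\in\cA$ has some $q\in\Delta_n$ with $Aq\le0$. Hence $0\le V_\tau\le2$.

Our potential is the integral of $V_\tau$ over $\tau$. The motivation is Balakrishnan's formula for the square root of an operator: without the simplex constraint and the positive part, $\int_0^\infty V_\tau\,d\tau=\frac\pi2\,p^\top(A^\top A)^{1/2}p$. The gradient of this function has norm $\pi|Ap|$, however badly $A$ is conditioned. The next lemma shows that the constraints do not destroy this property. Let $\kappa=\sqrt{1+4nm}$.

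\begin{lemma}\label{lem:descent}
For all $\eta,\tau_0\in(0,1)$, $p\in\Delta_n$ and $A\in\cA$, there is $p'\in\Delta_n$ with $|p'-p|\le\eta$ and
\[
|(Ap)_+|+\frac{\kappa}{2\eta}\int_{\tau_0}^1\big(V_\tau(p',A)-V_\tau(p,A)\big)\,d\tau\ \le\ \kappa(\eta+2\tau_0).
\]
\end{lemma}
\begin{proof}
Write $\nu(q)=|(Aq)_+|$, which is convex. Let $q_\tau$ be the unique minimizer in $V_\tau(p,A)$, and put $g=\int_0^1(p-q_\tau)\,d\tau$. Note that $p-g\in\Delta_n$.

Let $\tau'<\tau$. Adding the optimality inequalities for $q_\tau$ and $q_{\tau'}$ shows that $\nu(q_{\tau'})\le\nu(q_\tau)$. Now $q_\tau$ is the projection of $p$ onto the convex set $\{q\in\Delta_n:\nu(q)\le\nu(q_\tau)\}$, and this set contains $q_{\tau'}$. Hence $\langle p-q_\tau,\,p-q_{\tau'}\rangle\ge|p-q_\tau|^2$. Integrating over pairs,
\[
|g|^2\ \ge\ 2\int_0^1\tau\,|p-q_\tau|^2\,d\tau\ =\ V_1(p,A).
\]
The equality holds because $t\mapsto\min_q\{t|q-p|^2+\nu(q)^2\}$ vanishes at $0$ and has derivative $|p-q_{\sqrt t}|^2$. By Cauchy--Schwarz,
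\[
\nu(p)\le\nu(q_1)+\|A\|_\op|p-q_1|\le\kappa\sqrt{V_1(p,A)}\le\kappa|g| .
\]

If $|g|\le\eta$, take $p'=p$. Otherwise take $p'=p-\eta g/|g|\in\Delta_n$. Using $q_\tau$ as a candidate in $V_\tau(p',A)$ gives
\[
V_\tau(p',A)-V_\tau(p,A)\le2\langle p-q_\tau,\,p'-p\rangle+\eta^2 .
\]
Since $|p-q_\tau|\le\sqrt2$, the integral of the right side over $[\tau_0,1]$ is at most $-2\eta|g|+2\sqrt2\,\eta\tau_0+\eta^2$. The claim follows.
\end{proof}

Next we bound the failure of concavity in $A$. This is where the number of bases enters. Let
\[
\Sigma(M):=\sum_{J,I}\psi(M_{JI}),
\]
where the sum is over nonempty $I\subseteq[n]$ and nonempty $J\subseteq[m]$ with $|J|\le2n$. Since $[m]$ has at most $H$ subsets of size at most $n$, the sum has at most $2^nH^2\le H^3$ terms.

\begin{lemma}\label{lem:concave}
There is $\Gamma_0=(2nm)^{O(1)}$ such that, for all $p\in\Delta_n$ and $\tau>0$, the function $A\mapsto V_\tau(p,A)-\Gamma_0\,\Sigma(A/\tau)$ is concave on $\cA$.
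\end{lemma}
\begin{proof}
In this proof, $\lesssim$ hides factors polynomial in $n$ and $m$ that do not depend on $\tau$. We apply the touching test at an interior point $A$ of a segment $A+sA'$ in $\cA$.

\textbf{The touching function.} Let $q$ be the minimizer in $V_\tau(p,A)$, let $I$ be its support, and let $J_0=\{j:(Aq)_j\ge0\}$. Put $M_0=A_{J_0I}/\tau$ and $E_0=A'_{J_0I}/\tau$. We identify vectors supported on $I$ with elements of $\R^I$. Let $y_0=M_0q$, so that $|y_0|^2\le V_\tau(p,A)\le2$. Optimality of $q$ gives $(q-p)_I+M_0^\top y_0=a\one$ for some scalar $a$. Pairing with $q$ gives $a=\langle q,q-p\rangle+|y_0|^2$. Hence $|M_0^\top y_0|\lesssim1$.

Let $v\in\R^I$ have coordinate sum zero. For small $|s|$, the point $q+sv$ lies in $\Delta_n$, and the coordinates of $(A+sA')(q+sv)$ outside $J_0$ stay negative. So $V_\tau(p,A+sA')$ is touched from above at $s=0$ by
\[
\varphi(s):=|q+sv-p|^2+|(M_0+sE_0)(q+sv)|^2 ,
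\]
for which
\begin{equation}\label{eq:second}
\varphi''(0)=2|v|^2+2|M_0v+E_0q|^2+4\,y_0^\top E_0v .
\end{equation}
If the block matrix $(M_0\ E_0)$ is empty or zero, then $v=0$ gives $\varphi''(0)=0$. Assume otherwise.

\textbf{Reduction to $2n$ rows.} Among the rows of $(M_0\ E_0)$, choose a basis of the row space of maximal volume, that is, a barycentric spanner \citep{AK08}. Let $J\subseteq J_0$ be its index set, so that $|J|\le2n$, and let $(M\ E)$ be the corresponding submatrix. By Cramer's rule, $(M_0\ E_0)=X\,(M\ E)$ for a matrix $X$ with entries in $[-1,1]$. Put $y=X^\top y_0$. Then $|y|\lesssim1$ and $|M^\top y|=|M_0^\top y_0|\lesssim1$. Also $|Mq|\le|y_0|\lesssim1$. With $P$ and $Q$ as in \eqref{eq:PQ}, it follows that
\[
|Py|\le|P^2y|\lesssim1\qquad\text{and}\qquad|Qq|\le|Q^2q|\lesssim1 .
\]

\textbf{Choice of $v$.} Write $\tilde E=P^{-1}EQ^{-1}$ and $\epsilon=\|\tilde E\|_F=\|E\|_M$. Let $u=P^{-1}Eq=\tilde EQq$, so that $|u|\lesssim\epsilon$. Put $\xi=-M^\top P^{-3}u$. Since $QM^\top=M^\top P$ and $MM^\top=P^4-I$,
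\[
|Q\xi|=|M^\top P^{-2}u|\le|u|\qquad\text{and}\qquad|M\xi+Eq|=|P^{-3}u|\le|u| .
\]
Take $v=\xi-(\one^\top\xi)\,q$, which has coordinate sum zero. As $|\one^\top\xi|\lesssim\epsilon$, we get $|v|\le|Qv|\lesssim\epsilon$ and $|M_0v+E_0q|=|X(Mv+Eq)|\lesssim\epsilon$. Moreover,
\[
|y_0^\top E_0v|=|(Py)^\top\tilde E\,(Qv)|\lesssim\epsilon^2 .
\]
By \eqref{eq:second}, $\varphi''(0)\le\Gamma_0\|E\|_M^2$ for a suitable $\Gamma_0$. By Lemma~\ref{lem:spectral}, every term of $\Sigma((A+sA')/\tau)$ is convex in $s$, and the term indexed by $(J,I)$ has second derivative at least $\|E\|_M^2$ at $s=0$. So the touching test applies.
\end{proof}

\begin{proposition}\label{prop:slow}
For every $\eta\in(0,1)$ and $S\ge2$, there is a deterministic algorithm that outputs mixed actions with $|p_{t+1}-p_t|\le\eta$ and, on every outcome sequence,
\[
T\cdot\dist\Big(\frac1T\sum_tU_tp_t,\ \cC\Big)\le H^{O(1)}\Big(\frac{\log S}{\eta}+\eta T+\frac TS\Big).
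\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:framework} with $\cZ=\Delta_n$, with $\cN(p)=\{p'\in\Delta_n:|p'-p|\le\eta\}$, with $g_t(p,A)=(Ap)_{j_t}\le|(Ap)_+|$, and with
\[
\Psi(p,A)=\frac\kappa{2\eta}\int_{1/S}^1\big(V_\tau(p,A)-\Gamma_0\,\Sigma(A/\tau)\big)\,d\tau .
\]
Lemma~\ref{lem:concave} gives (i), and Lemma~\ref{lem:descent} gives (ii) with $\alpha=\kappa(\eta+2/S)$. Since $n\le m<H$, we have $0\le\Sigma(A/\tau)\le H^{O(1)}/\tau$. Hence $\max\Psi-\min\Psi\le H^{O(1)}(\log S)/\eta$. Now use \eqref{eq:dual}.
\end{proof}

\subsection{Black-box high probability rounding}\label{sec:round}

It remains to turn slowly moving mixed actions into rarely changing actions. Coupling consecutive actions optimally gives the right expected payoff, but the realized payoff may be far from its expectation. We therefore let the accumulated deviation influence the switches, in such a way that a randomly shifted copy of the deviation keeps a fixed law. This idea comes from Follow the Lazy Leader \citep{KV05} and from the fixed-point walks of online discrepancy theory \citep{LSS22}. To obtain high probability we restart in epochs of variable length, as \citet{AT18} do.

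\begin{lemma}\label{lem:round}
Let $1\le N\le T$ be an integer, and let $0<\eta\le\sqrt{N/(40T)}$. Let $p_1,\dots,p_T$ be distributions on a finite set with $\TV(p_t,p_{t+1})\le\eta$. Let $v_t(i)\in\R^r$ be vectors with $|v_t(i)|\le1$, and put $\bar v_t=\sum_ip_t(i)v_t(i)$. Suppose that these are fixed in advance, that $p_1$ is known, and that $v_t$ and $p_{t+1}$ are revealed after iteration $t$. Then one can choose $i_1,\dots,i_T$ online so that, with probability at least $1-e^{-N}$,
\[
\Switches_T\le512\,\eta T+8N\qquad\text{and}\qquad\Big\|\sum_t\big(v_t(i_t)-\bar v_t\big)\Big\|_\infty\le\frac{32N}{\eta}.
\]
\end{lemma}
\begin{proof}
Let $h(x)=\prod_{a\in[r]}\eta\cos^2(\pi\eta x_a/2)$ on the cube $[-1/\eta,1/\eta]^r$, and $h=0$ outside it. This is a probability density with Lipschitz gradient. Under $h$, the scores $\varsigma_a=\partial_a\log h$ are independent and centered, and $\E\varsigma_a^2=\E|\partial_a\varsigma_a|=\pi^2\eta^2$. The derivatives of $h$ in a direction $u$ are
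\[
\partial_uh=h\sum_au_a\varsigma_a\qquad\text{and}\qquad\partial_u^2h=h\Big(\sum_au_a\varsigma_a\Big)^2+h\sum_au_a^2\,\partial_a\varsigma_a .
\]
So Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|h(\cdot-u)-h\|_{L^1}\le\pi\eta|u|,\qquad\|h(\cdot-u)-h+\partial_uh\|_{L^1}\le\pi^2\eta^2|u|^2 .
\end{equation}

\textbf{The basic process.} We maintain a pair $(x,i)$ whose law at the start of iteration $t$ is $h\otimes p_t$, and we play $i$. Let $u_i=v_t(i)-\bar v_t$, so that $\sum_ip_t(i)u_i=0$ and $\sum_ip_t(i)|u_i|^2\le1$. After the iteration, replace $x$ by $x+u_i$. The new $x$ has density $\bar h=\sum_ip_t(i)\,h(\cdot-u_i)$. By \eqref{eq:taylor}, $\TV(\bar h,h)\le5\eta^2$, and the law of the new pair is within total variation distance $3\eta$ of $h\otimes p_{t+1}$. We now make two corrections.
\begin{enumerate}
\item[(a)] Keep $x$, and update $i$ by a maximal coupling of its conditional law given $x$ with $p_{t+1}$. The pair now has law $\bar h\otimes p_{t+1}$. The action changes with probability at most $3\eta+5\eta^2\le8\eta$.
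\item[(b)] Keep $i$, and update $x$ by a maximal coupling of $\bar h$ with $h$. The pair now has law $h\otimes p_{t+1}$. The point $x$ changes with probability at most $5\eta^2$.
\end{enumerate}

\textbf{Epochs.} Let $L=\lceil T/N\rceil\le2T/N$. Each epoch runs a fresh copy of the basic process. It ends as soon as (b) changes $x$, or (a) has changed the action more than $32\eta L$ times. Including the restart, an epoch causes at most $32\eta L+1$ switches. At the start of each of its iterations $x$ lies in the cube, so the vectors $u_{i_t}$ of one epoch sum to at most $2/\eta+2\le4/\eta$ in sup norm. Both claims therefore hold if there are at most $8N$ epochs.

Call an epoch \emph{long} if it lasts at least $L$ iterations or reaches iteration $T$, and count epochs after the end of the game as long. The inputs are fixed in advance and the randomness is fresh. So by Markov's inequality, an epoch fails to be long with conditional probability at most $\frac14+5\eta^2L\le\frac12$ given the past. By the Azuma--Hoeffding inequality, at least $N$ of the first $8N$ epochs are long, except with probability $e^{-N}$. In that case these epochs cover the whole game.
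\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:finite}]
Let $N=\lceil\log(S/\delta)\rceil$. If $S<16N$, the bound follows from $\Err_T\le2T$, with no switches. Otherwise put
\[
\eta=\min\Big\{\frac{S}{1024\,T},\ \sqrt{\frac{N}{40\,T}}\Big\}.
\]
Run Proposition~\ref{prop:slow} with step size $\eta/\sqrt n$. Its output depends only on the outcomes, so it is fixed in advance. Round it by Lemma~\ref{lem:round}, taking $v_t(i)$ to be the basis vector of $\R^{nm}$ indexed by $(i,j_t)$. Stop switching if the budget runs out.

With probability at least $1-\delta/S$, the rounding asks for at most $S$ switches, and the total payoff is within distance $32nmN/\eta$ of $\sum_tU_tp_t$. The error is then at most $H^{O(1)}(N/\eta+\eta T+T/S)$, which is the claimed bound. For the expectation, take $\delta=\frac12$ and note that the failure event contributes at most $T/S$.
\end{proof}

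\section{$\Phi$-regret: the price of movement is polynomial}\label{sec:phi}

Let $\cK\subset\R^d$ be compact and convex. By adding a constant coordinate and passing to the span, we may assume that $\cK$ spans $\R^d$ and lies in a hyperplane that misses the origin. Affine maps on $\cK$ are then linear. Let $\|\cdot\|$ be the norm with unit ball $\conv(\cK\cup-\cK)$. For the simplex, this is the $\ell_1$ norm.

In iteration $t$ the algorithm plays $x_t\in\cK$, and then sees a linear loss $\ell_t$ with $|\ell_t|\le1$ on $\cK$. Let $\Phi$ be the set of all linear maps that send $\cK$ into itself, and let
\[
\Regret^\Phi_T:=\max_{\phi\in\Phi}\sum_{t=1}^T\ell_t(x_t-\phi x_t).
\]
This quantity bounds the regret against every smaller class of affine deviations.

\begin{theorem}\label{thm:phi}
For every $\cK$, every $T\ge2$ and every $\eta\in(0,1]$, there is a deterministic algorithm with $\|x_{t+1}-x_t\|\le\eta$ for all $t$, and
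\[
\Regret_T^\Phi=O\Big(\frac{d^{9/2}\log^3T}{\eta}+\eta T\Big).
\]
In particular, regret and total movement can both be $O(d^{9/4}\sqrt T\log^{3/2}T)$.
\end{theorem}

By Remark~\ref{rem:movement}, the corresponding statement for approachability is false.

\paragraph*{Proof sketch.} Lemma~\ref{lem:concave} paid separately for each possible set of active constraints. Here we can avoid constraints altogether, because the resolvents of $I-\phi$ map $\cK$ into itself. We keep one point of $\cK$ for each dyadic scale, and let each point chase the image of the next under a resolvent.

\begin{proof}[Proof of Theorem~\ref{thm:phi}]
By John's theorem, we may choose coordinates in which $\|x\|\le|x|\le\sqrt d\,\|x\|$. Let $\cA=\{I-\phi:\phi\in\Phi\}$, which is compact and convex. Put $J=\lceil\log_2T\rceil$, $\tau_j=2^{-j}$ and $\eta_0=\eta/(3J)$. For $A=I-\phi$, define
\[
R_j:=(I+A/\tau_j)^{-1}=\frac{\tau_j}{1+\tau_j}\sum_{k\ge0}\frac{\phi^k}{(1+\tau_j)^k}.
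\]
This is a convex combination of powers of $\phi$. So it maps $\cK$ into $\cK$, does not increase $\|\cdot\|$, and commutes with $A$. It also satisfies $AR_j=\tau_j(I-R_j)$.

The state is $z=(z_0,\dots,z_J)\in\cK^{J+1}$, and we play $z_0$. Let $\cN(z)=\{z':\|z_0'-z_0\|\le\eta\}$ and $g_t(z,A)=\ell_t(Az_0)\le\|Az_0\|$. Define a smoothed norm $\rho$ by
\[
\rho(x)^2:=\min_y\big\{\|y\|^2+J|x-y|^2\big\},\qquad\text{so that}\qquad\rho(x)\le\|x\|\le\sqrt{1+1/J}\ \rho(x).
\]
With the residuals $r_j=z_{j-1}-R_jz_j$, the potential is
\[
\Psi(z,A):=\frac3{\eta_0}\sum_{j=1}^J\tau_j\Big(\rho(r_j)^2-400\,Jd^3\,\psi(A/\tau_j)\Big).
\]

\textbf{Property (ii).} Telescoping gives $z_0=\sum_jR_1\cdots R_{j-1}r_j+R_1\cdots R_Jz_J$. Apply $A$, and use $\|Ax\|\le2\|x\|$ and $\|AR_jx\|\le2\tau_j\|x\|$. This yields
\begin{equation}\label{eq:cascade}
\|Az_0\|\le4\sum_j\tau_j\|r_j\|+2\tau_J\le6\sum_j\tau_j\,\rho(r_j)+\frac2T .
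\end{equation}
Set $z_J'=z_J$. For $j=J,\dots,1$, let $z_{j-1}'$ be the first point on the segment from $z_{j-1}$ to $R_jz_j'$ that satisfies
\[
\rho(z_{j-1}'-R_jz_j')\le(\rho(r_j)-\eta_0)_+ .
\]
All these points lie in $\cK$. By the triangle inequality,
\[
\rho(z_{j-1}'-z_{j-1})\le\eta_0+\rho\big(R_j(z_j'-z_j)\big)\le\eta_0+\sqrt{1+1/J}\ \rho(z_j'-z_j).
\]
Hence $\|z_0'-z_0\|\le3J\eta_0=\eta$, so $z'\in\cN(z)$. Each $\rho(r_j)^2$ changes by at most $-2\eta_0\rho(r_j)+\eta_0^2$. Together with \eqref{eq:cascade}, this gives (ii) with $\alpha=3\eta_0+2/T$.

\textbf{Property (i).} Convexity in $z$ is clear. For concavity, fix $j$, and apply the touching test to the $j$th term along a segment $M+sE$ in $\cA/\tau_j$. Write $R=(I+M)^{-1}$ and $r(s)=z_{j-1}-(I+M+sE)^{-1}z_j$. Let $y$ attain the minimum that defines $\rho(r(0))^2\le4$. Then $\rho(r(s))^2$ is touched from above at $s=0$ by $\varphi(s)=\|y\|^2+J|r(s)-y|^2$, and
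\[
\varphi''(0)\le2J|r'(0)|^2+4\sqrt J\,|r''(0)|,\qquad r'(0)=RERz_j,\qquad r''(0)=-2RERERz_j .
\]
Let $P$ and $Q$ be as in \eqref{eq:PQ}. We have $\|R\|_\op\le\sqrt d$, and $MR=RM=I-R$ has operator norm at most $2\sqrt d$. So $\|RP^2\|_\op$ and $\|Q^2R\|_\op$ are both at most $3\sqrt d$. Put $\tilde R=QRP$. The matrix $\tilde R^\top\tilde R$ is similar to $(RP^2)^\top(Q^2R)$, and therefore $\|\tilde R\|_\op\le3\sqrt d$. With $\tilde E=P^{-1}EQ^{-1}$,
\[
RER=Q^{-1}\tilde R\tilde E\tilde RP^{-1}\qquad\text{and}\qquad RERER=Q^{-1}\tilde R\tilde E\tilde R\tilde E\tilde RP^{-1}.
\]
Since $|z_j|\le\sqrt d$, we get $|r'(0)|\le9d^{3/2}\|E\|_M$ and $|r''(0)|\le54d^2\|E\|_M^2$. Thus $\varphi''(0)\le400Jd^3\|E\|_M^2$, and Lemma~\ref{lem:spectral} gives concavity.

\textbf{Range of the potential.} We have $\rho(r_j)\le2$ and $0\le\tau_j\psi(A/\tau_j)\le\frac\pi2d\,\|A\|_\op\le\pi d^{3/2}$. So $\max\Psi-\min\Psi=O(J^2d^{9/2}/\eta_0)$, and Lemma~\ref{lem:framework} completes the proof.
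\end{proof}

Slow movement yields few switches whenever points of $\cK$ can be represented by distributions over actions in a Lipschitz way. We spell this out for online shortest paths. With parallel edges, this includes swap regret over a finite action set.

\begin{corollary}
Let the actions be the source--sink paths of a directed acyclic graph with $d$ edges, and let $\cK$ be their convex hull. For every $T\ge2$ and $\delta\in(0,\frac12)$, there is an algorithm that plays one path per iteration and, against any oblivious adversary, satisfies with probability at least $1-\delta$
\[
\Regret_T^\Phi,\ \Switches_T\ \le\ O\Big(d^{O(1)}\sqrt{T\big(\log^3T+\log\tfrac1\delta\big)}\Big).
\]
Here the regret is that of the paths actually played.
\end{corollary}
\begin{proof}
A unit flow $x\in\cK$ is the mean of the random path that leaves each vertex $v$ along the edge $e$ with probability $\pi_e=x_e/x_v$, where $x_v$ is the flow out of $v$. (If $x_v=0$, choose these probabilities arbitrarily.) Couple the random paths of two flows $x$ and $x'$ step by step. They differ with probability at most
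\[
\frac12\sum_v\sum_{e\text{ out of }v}|x_e-x_v\pi'_e|\le\frac12\|x-x'\|_1+\frac12\sum_v|x_v-x_v'|\le\|x-x'\|_1\le d\,\|x-x'\| .
\]
Let $N=\lceil\log^3T+\log\frac1\delta\rceil$. We may assume $N\le T$, as the claim is trivial otherwise. Put $\eta=\sqrt{N/(40T)}$, and run Theorem~\ref{thm:phi} with step size $\eta/d$. Apply Lemma~\ref{lem:round} to the resulting path distributions, with $v_t(x)=\ell_tx^\top/\sqrt d$ in John's coordinates. These matrices have Frobenius norm at most $1$. The regret against $\phi$ equals $\sqrt d\,\langle I-\phi,\sum_tv_t(x_t)\rangle$, and the entries of $I-\phi$ are at most $2\sqrt d$ in absolute value. So rounding increases the regret by $O(d^3N/\eta)$.
\end{proof}

\section{Conclusions}

Full information does not by itself make switching cheap. With only two objectives, the exponents can be arbitrarily close to those of the bandit problem. In finite games, the worst-case price of switching is polynomial in $\binom{n+m}{n}$. For regret against affine deviations, on the other hand, the price of movement is polynomial in the dimension.

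Several questions remain open. We have not matched the constants $c_1$ and $c_2$ in Theorem~\ref{thm:finite}, and we do not know whether its factor $\log S$ is needed. Our hard games have a large constant number of actions, and it would be interesting to know the optimal exponent for each fixed $n$. On a general convex set, Theorem~\ref{thm:phi} bounds the movement but not the number of switches. Finally, our algorithms solve a convex--concave problem in each iteration, and we make no claim about their running time.

\end{document}
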